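\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eqdef}{\triangleq}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{An Asymmetry Threshold for the Shortest Cold-Start Homotopy
in Strongly Monotone Linear-Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the pivot bound of gPAQ, the parametric active-set algorithm of Bemporad and Tatarenko~(2026) for strongly monotone linear-quadratic games, can be improved by choosing its cold-start homotopy vector $d$ optimally. The answer is governed by the product of the dimension $n$ and the sector angle $\theta$ of the pseudogradient matrix, which is zero for quadratic programs. Every feasible strongly monotone game admits a tie-free $d$ requiring at most $n2^{\max\{1,4n\theta/\pi\}}$ pivots, and at most $n$ if $\theta<\pi/(2n)$. This is an existence result, in which $d$ depends on the solution. Conversely, for $\theta\le1/2$ and $n\theta/\log n$ sufficiently large, we construct a two-player game whose pseudogradient matrix is within $\tan\theta$ of the identity and on which every tie-free $d$ requires $\exp(\Omega((n\theta/\log n)^{1/17}))$ pivots. We do not bound the conditioning of its constraints. The worst-case length of the shortest tie-free cold-start path thus passes from polynomial to superpolynomial between $\theta=(\log n)/n$ and $\theta=(\log n)^{19}/n$.
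\end{abstract}

\section{Introduction}
Parametric active-set methods solve a convex quadratic program (QP) by deforming a trivial problem into the given one and following the solution~\cite{Bes96,FKPBD14}. Bemporad and Tatarenko~\cite{BT26} showed that symmetry of the Hessian is not needed for this purpose. Their algorithm, gPAQ, solves strongly monotone linear-quadratic generalized Nash equilibrium problems (LQ-GNEPs) with $n$ variables and $m$ shared inequalities. In the absence of ties it takes at most $\sum_{j\le\min\{m,n\}}\binom mj$ steps, the same guarantee as for QPs. The homotopy contains a free vector $d>0$, which plays the role of the covering vector in Lemke's algorithm~\cite{Lem65}.

For a prescribed covering vector, exponentially long paths have been known since Murty~\cite{Mur78}. Fathi~\cite{Fat79} obtained them with symmetric positive definite matrices, and they also occur as regularization paths~\cite{GJM12}. Such examples do not distinguish games from QPs, and they leave open whether another vector would do better. Covering vectors that give polynomially long paths are known for special classes of matrices~\cite{PC85,ACP16}.

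The closest lower bounds that hold for every choice of a homotopy concern linear programming. Black~\cite{Bla24} constructed linear programs on which all shadow paths from a given vertex are exponentially long, and Black and Xue~\cite{BX26} obtained this for all coherent monotone paths. There the polytope is fixed and an auxiliary objective is chosen. The vector $d$ instead shifts each constraint separately, and can keep every constraint that is inactive at the solution out of the path altogether. In fact, as we shall see, every feasible strictly convex QP has a $d$ requiring at most $n$ pivots.

In this paper, we ask how much asymmetry is compatible with the existence of a short homotopy path. We measure asymmetry by the half-angle $\theta$ of the smallest sector containing the numerical range of the pseudogradient matrix (Section~\ref{sec:prelim}).

We show that the critical angle is $1/n$, up to polylogarithmic factors. Every feasible strongly monotone game has a tie-free cold start with $n2^{O(1+n\theta)}$ pivots (Theorem~\ref{thm:upper}, Section~\ref{sec:short}). The proof combines the cyclic monotonicity of sectorial matrices, due to Asplund~\cite{Asp70}, with a theorem of Chv\'atal and Szemer\'edi on short directed cycles~\cite{CS83}. Our main construction (Theorem~\ref{thm:lower}, Section~\ref{sec:long}) gives, for $\theta\le1/2$ and large $n\theta/\log n$, a two-player game on which every tie-free cold start takes $\exp(\Omega((n\theta/\log n)^{1/17}))$ pivots. Hence no rule for selecting a tie-free $d$, even one that knows the equilibrium, makes gPAQ polynomial, and this remains true when the pseudogradient matrix tends to the identity as $n$ grows. Section~\ref{sec:merely} applies both results to proximal regularization, and Section~\ref{sec:conclusion} discusses their limits.

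\subsection{Notation}
We write $M'$ for the transpose of $M$, $M_s\eqdef(M+M')/2$ and $M_a\eqdef(M-M')/2$. By $M\succ0$ we mean that $M_s$ is positive definite. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, the unit vectors are $e_i$, and $\one$ is the all-ones vector. We identify $\cc$ with $\rr^2$, and $\ip\cdot\cdot$ is always a real inner product. The normal cone of a convex set $Q$ at $x$ is $\mathcal N_Q(x)$, and $Q^\circ$ is its polar. The regular $L$-gon is
\[
R_L\eqdef\{y\in\cc:\ \ip{e^{2\pi\ii l/L}}{y}\le1,\ l\in\zz_L\}.
\]
A \emph{piece} of a continuous piecewise-affine function of one variable is a maximal interval on which it is affine. A \emph{breakpoint} is a common endpoint of two pieces. Constants in $O(\cdot)$ are absolute.

\section{Problem formulation and preliminaries}
\label{sec:prelim}
Player $i$ minimizes $\frac12x_i'C_{ii}x_i+x_i'\sum_{j\ne i}C_{ij}x_j+c_i'x_i$, with $C_{ii}$ symmetric, subject to the shared constraints $Ax\le b$, where $A\in\rr^{m\times n}$. A variational equilibrium and its multiplier solve
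\begin{equation}
Cx+c+A'\lambda=0,\qquad 0\le\lambda\perp b-Ax\ge0.
\label{eq:kkt}
\end{equation}

\begin{assumption}\label{ass:strong}
$C\succ0$ and $\{x:Ax\le b\}\neq\varnothing$.
\end{assumption}

\subsection{Asymmetry angle}
For a real matrix $M\succ0$, define
\[
\theta(M)\eqdef\max_{\zeta\ne0}|\arg(\zeta^*M\zeta)|=\arctan\|M_s^{-1/2}M_aM_s^{-1/2}\|,
\]
where $\zeta$ ranges over complex vectors. The angle is zero exactly for symmetric matrices. It is unchanged by inversion and positive scaling, and it does not increase under $M\mapsto T'MT$ when $T$ has full column rank. In particular, it does not increase on passing to a principal submatrix. The angle of a block-diagonal matrix is the largest angle of a block. Multiplication by $e^{\ii\theta}$ on $\cc$, $0\le\theta<\pi/2$, has angle $\theta$.

\subsection{Parametric homotopy}
Given $d>0$, the cold start of gPAQ replaces $(c,b)$ in~\eqref{eq:kkt} by $(tc,(1-t)d+tb)$ and follows the solution from $t=0$ to $t=1$. A \emph{pivot} is a change of the active set at some $t<1$. We call $d$ \emph{tie-free} if the ratio tests determine each pivot uniquely, that is, if conditions ($a$)--($c$) of~\cite[Thm.~3.7]{BT26} hold at each pivot.

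Set $s=(1-t)/t$ and $z=\lambda/t$. Eliminating $x$ gives the linear complementarity problem
\begin{equation}
0\le z\perp w\eqdef q+sd+Mz\ge0,\qquad s\ge0,
\label{eq:lcp}
\end{equation}
with $M=AC^{-1}A'$ and $q=b+AC^{-1}c$. The original game corresponds to $s=0$.

If $A$ has full row rank, then $M\succ0$ and $\theta(M)\le\theta(C)$. Whenever $M\succ0$, the solution $z(s)$ is unique and is a Lipschitz, piecewise-affine function of $q+sd$~\cite{FP03}. The values of $s$ at which $z(s)$ has a given support lie in one interval on which $z$ is affine.

\begin{proposition}\label{prop:generic}
Let $C\succ0$ and let $A$ have full row rank. Every $d>0$ outside a finite union of hyperplanes is tie-free. For tie-free $d$, the number of pivots equals the number of breakpoints of $z(\cdot)$.
\end{proposition}
\begin{proof}
No dependent-row exchange occurs, so a tie means that $z_i=w_i=0$ for two indices at some $s>0$. Then $q+sd=w-Mz$ is a combination of at most $m-2$ columns of $[I\ \ {-M}]$. Hence $d$ lies in the proper subspace spanned by these columns and $q$. Between pivots $z$ is affine. At a pivot its support changes, which cannot happen in the interior of a piece because $z\ge0$.
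\end{proof}

\section{Short homotopy paths}
\label{sec:short}
We read the path backwards, starting from the solution, and release the active constraints one at a time. The task is to find a constraint whose release disturbs few others. For symmetric $M$ this is elementary: one moves to the facet of the orthant that is nearest in the metric defined by $M$. For asymmetric $M$ we use the following form of Asplund's result~\cite{Asp70}.

\begin{lemma}\label{lem:cyclic}
Let $F(y)=My+q$ with $M\succ0$ and $\theta(M)<\pi/\ell$. If $y_{\ell+1}=y_1$ and $\sum_{j=1}^\ell F(y_j)'(y_{j+1}-y_j)\ge0$, then $y_1=\dots=y_\ell$.
\end{lemma}
\begin{proof}
The terms containing $q$ cancel. Write $y_j=\sum_{h=0}^{\ell-1}\omega^{jh}\hat y_h$ with $\omega=e^{2\pi\ii/\ell}$. Then
\[
0\ge\sum_j(y_j-y_{j+1})'My_j=\ell\sum_{h=1}^{\ell-1}(1-\bar\omega^h)\,\hat y_h^*M\hat y_h.
\]
Since $|\arg(1-\bar\omega^h)|\le\pi/2-\pi/\ell$, every term with $\hat y_h\ne0$ has positive real part. Thus $\hat y_h=0$ for all $h\ge1$.
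\end{proof}

Given $\theta\ge0$, put $\Phi(k)\eqdef\max\{1,\lfloor4k\theta/\pi\rfloor\}$.

\begin{lemma}\label{lem:release}
Let $M\succ0$ have order $k$ and $\theta(M)\le\theta$, and suppose that the solution $z^\star$ of~\eqref{eq:lcp} at $s=0$ is positive. Let $z^i(s)$ be the solution for $d=e_i$, and let
\[
\Gamma_i\eqdef\{j:\ z^i_j(s)=0\text{ for some }s\ge0\}.
\]
Then $|\Gamma_i|\le\Phi(k)$ for some $i$.
\end{lemma}
\begin{proof}
Let $F(z)=Mz+q$, and let $y^i$ solve the variational inequality for $F$ on $\{z\ge0:z_i=0\}$. Then $z^i(s)=y^i$ for large $s$, so $i\in\Gamma_i$.

The points $y^i$ are distinct. Indeed, $F_l(y^i)\ge0$ for $l\ne i$ and $F(y^i)'y^i=0$. If $y^i=y^j$ with $i\ne j$, then $F(y^i)\ge0$, so $y^i=z^\star$, which contradicts $z^\star>0$.

Draw an arc $i\to j$ whenever $j\in\Gamma_i\setminus\{i\}$. For such an arc, choose $\zeta=z^i(s)$ with $\zeta_j=0$. The variational inequalities defining $y^j$ and $\zeta$ give
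\[
F(y^j)'(\zeta-y^j)\ge0,\qquad F(\zeta)'(y^i-\zeta)\ge s\zeta_i\ge0.
\]
A directed cycle of length $\ell$, traversed backwards, therefore yields a closed sequence of $2\ell$ points, not all equal, satisfying the inequality of Lemma~\ref{lem:cyclic}. Consequently $\theta\ge\pi/(2\ell)$.

By~\cite{CS83}, a digraph on $k$ vertices without loops or parallel arcs and with minimum out-degree $\delta\ge1$ has a directed cycle of length at most $2k/(\delta+1)$. Here $\delta+1=\min_i|\Gamma_i|$. So either this minimum is $1$, or it is at most $4k\theta/\pi$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:strong} hold and $\theta(C)\le\theta$. Choose an equilibrium multiplier whose support $J$ indexes linearly independent rows of $A$, and let $k=|J|\le\min\{m,n\}$. There is a tie-free $d>0$ for which cold-started gPAQ makes at most $k(2^{\Phi(k)}-1)$ pivots. In particular, $k$ pivots suffice if $k\theta<\pi/2$.
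\end{theorem}
\begin{proof}
Such a multiplier exists by Carath\'eodory's theorem. We first prove the following claim by induction on $k$: for any $M\succ0$ of order $k$ with $\theta(M)\le\theta$ and any $q$, the vectors $d>0$ for which~\eqref{eq:lcp} has at most $k(2^{\Phi(k)}-1)$ breakpoints form a set with nonempty interior. The case $k=0$ is trivial.

If $z^\star=z(0)$ has a zero entry, let $i$ index such an entry. Otherwise take $i$ from Lemma~\ref{lem:release}. Delete row and column $i$, and let $d_{-i}$ range over a compact ball provided by the induction hypothesis. Let $\tilde z(s)$ be the solution of the reduced problem, extended by $\tilde z_i=0$, and put $h(s)=q_i+(M\tilde z(s))_i$. There is a constant $a$, uniform over the ball, with $|h(s)-h(0)|\le as$. Moreover, $z(s)=\tilde z(s)$ whenever $h(s)+sd_i\ge0$.

If $z^\star_i=0$, then $\tilde z(0)=z^\star$ and $h(0)\ge0$. For $d_i>a$ we get $h(s)+sd_i>0$ for all $s>0$, so no breakpoint is added.

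If $z^\star>0$, fix $\sigma>2|h(0)|$ and take $d_i>2a$. Then $h(s)+sd_i>0$ for $s\ge\sigma/d_i$, so the breakpoints in that range are breakpoints of $\tilde z$. On $[0,\sigma/d_i]$, Lipschitz continuity shows that $z(s)-z^i(sd_i)$ tends to zero uniformly as $d_i\to\infty$. The entries of $z^i$ outside $\Gamma_i$ are bounded away from zero on $[0,\sigma]$. Hence, for all large $d_i$, at most $2^{|\Gamma_i|}$ supports occur on $[0,\sigma/d_i]$, and at most $2^{\Phi(k)}-1$ breakpoints are added. This proves the claim.

Apply the claim to the game restricted to the rows in $J$, which has the same equilibrium. By Proposition~\ref{prop:generic}, we can choose $d_J$ tie-free. For a row $i\notin J$, the function $q_i+M_{iJ}z_J(s)$ is Lipschitz and nonnegative at $s=0$. For large $d_i$, this row is therefore strictly inactive at all $t<1$ and does not affect the pivots.
\end{proof}

\section{Long homotopy paths}
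\label{sec:long}
After normalization, $z(s)$ follows a path in a simplex, and $d$ can steer that path in any direction. We therefore need a simplex on which all paths are long. We first build a polytope with this property, and then transfer the property to a simplex by means of sections, projections and polarity.

Throughout this section, fix $0<\theta\le1/2$, a large even integer $r$, and a prime $p$ with $8\pi/\sin\theta\le p\le16\pi/\sin\theta$. Define
\begin{equation}
\begin{gathered}
\beta=\frac1{28r},\quad P=\frac{12}\beta,\quad N=\frac{P^2r^2}4,\quad D=32N,\quad S=8N^2,\\
L=pSD,\quad\delta=\frac{2\pi}L,\quad\tau=3\Bigl(\frac23\Bigr)^{r-1},\quad K=\Bigl\lfloor\frac1{4N\tau}\Bigr\rfloor.
\end{gathered}
\label{eq:constants}
\end{equation}
Thus $N=O(r^4)$, $L=O(pr^{12})$, and $K\ge e^{r/3}$ for large $r$.

\subsection{Hard bodies}
A \emph{body} is a polytope in a Euclidean space that contains the origin in its interior. For a subspace $V$, the section $Q\cap V$ and the orthogonal projection $Q/V$ of $Q$ onto $V^\perp$ are again bodies.

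We write $Q_i\to Q$ if $(1-\epsilon_i)Q\subseteq Q_i\subseteq(1+\epsilon_i)Q$ with $\epsilon_i\to0$. This convergence passes to sections and projections. If subspaces $V_i$ tend to $V$, then the bodies $Q\cap V_i$, moved into $V$ by rotations tending to the identity, converge to $Q\cap V$.

Call $M$ \emph{admissible} if $M\succ0$ and $\theta(M)\le\theta$. The \emph{path} of $(Q,M,g)$ is the unique solution $x(s)\in Q$ of
\begin{equation}
\nu(s)\eqdef sg-Mx(s)\in\mathcal N_Q(x(s)),\qquad s\ge0.
\label{eq:path}
\end{equation}
It is continuous and piecewise affine~\cite{FP03}. The active inequalities of $Q$, and hence the normal cone, are constant on the interior of a piece. In connection with~\eqref{eq:path} we write $\lambda(s)\eqdef\ip{\nu(s)}{x(s)}$.

We call $Q$ \emph{hard} if there is an admissible $M$ such that the path has at least $K$ pieces for \emph{every} $g\ne0$. Positive scaling of $g$ does not change the number of pieces. Hardness is invariant under linear isomorphisms $T$, since $T^{-1}x(s)$ is the path of $(T^{-1}Q,T'MT,T'g)$.

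\begin{lemma}\label{lem:hard}
\begin{itemize}
\item[($i$)] If $Q$ is hard and $Q_i\to Q$, then $Q_i$ is hard for large $i$.
\item[($ii$)] If $Q\cap V$ and $Q/V$ are hard, so is $Q$.
\item[($iii$)] If $Q$ is hard, so is $Q^\circ$.
\item[($iv$)] Along every path, $\lambda(s)/s$ is nondecreasing for $s>0$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Round bodies}
A body in $\cc$ is \emph{nearly circular} if the ratio of the smallest to the largest modulus on its boundary exceeds $\cos(2\pi/p)$. In that case, every nonzero normal at a boundary point $x$ makes an angle smaller than $2\pi/p$ with $x$.

We define \emph{round} bodies recursively. The zero-dimensional body is round. A body $B$ is round if there is a linear surjection $T$ onto $\cc$ such that $T(B)$ is nearly circular and $B\cap\ker T$ is round. Roundness is invariant under linear isomorphisms.

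\begin{lemma}\label{lem:round}
\begin{itemize}
\item[($i$)] Statements ($i$) and ($ii$) of Lemma~\ref{lem:hard} hold with ``round'' in place of ``hard''. In particular, products of round bodies are round.
\item[($ii$)] A body is round if it is invariant under an orthogonal map of prime order at least $p$ that fixes no nonzero vector.
\item[($iii$)] If $B$ has even dimension and $-B\subseteq\kappa B$ with $\kappa\ge1$, then $B\times R_p^\ell$ is round for some $\ell=O(\dim B\cdot\log(\kappa p))$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

\subsection{A first hard body}
The exponential growth comes from repeated folding, as in the Klee--Minty cube~\cite{KM72} and the construction of Ben-Tal and Nemirovski~\cite{BN01}. We need a version that tolerates perturbations of constant size. For $\eta\ge0$ and $v\in\rr^r$, with $v_{r+1}=0$, let
\begin{equation}
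\phi_\eta(v)\eqdef\sum_{j=2}^rv_j+2r\max\Bigl\{0,\ \max_{1\le j\le r,\ \pm}\bigl(\pm v_j-\tfrac32v_{j+1}-\eta3^{-j}\bigr)\Bigr\}.
\label{eq:phi}
\end{equation}
Clearly $|\phi_\eta(v)|\le6r\|v\|_\infty$ and $\phi_0-r\eta\le\phi_\eta\le\phi_0$. Define the box
\[
\mathcal B\eqdef\{f\in\rr^r:\ |f_1|\le\tfrac32,\ |f_j|\le\tfrac14\text{ for }j\ge2\}.
\]

\begin{lemma}\label{lem:fold}
\begin{itemize}
\item[($i$)] Every $f\in\mathcal B$ belongs to $\partial\phi_\eta(v)$ for some $v$ with $\|v\|_\infty\le\eta$. In particular, $\mathcal B\subseteq\partial\phi_0(0)$ and $\phi_0(v)\ge|v_1|$.
\item[($ii$)] If $\eta>0$ and $f,\tilde f\in\mathcal B\cap\partial\phi_\eta(v)$, then
\[
|f_1-\tilde f_1|\le\tau+2\max_{j\ge2}|f_j-\tilde f_j|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

Our variables come in \emph{groups}, each belonging to $\cc^{r/2}=\rr^r$. There is one group $u$, with complex coordinates $u_a$, $1\le a\le r/2$. For each $a$ there are $P^2$ further groups $v^{a,k}$, $k\in\zz_{P^2}$. We list all complex coordinates of the latter groups as $y_1,\dots,y_N$. For $l\in\zz_L$, put
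\[
n_l=e^{\ii l\delta},\qquad k(l)=\lfloor l/2\rfloor\bmod P^2,\qquad
\psi_l=\begin{cases}1-1/D&\text{if }D\mid l,\\-1/D&\text{otherwise.}\end{cases}
\]
The sequences $k(l)$, $\psi_l$ and $(-1)^l$ are $D$-periodic. Let $\Pi_\eta$ be defined by the following inequalities, for all $j$, $a$ and $l$:
\begin{subequations}\label{eq:Pi}
\begin{align}
\ip{n_l}{y_j}+\beta\bigl(\phi_\eta(u)-\psi_l\,e_1'u\bigr)&\le1,\label{eq:outer}\\
\ip{n_l}{u_a}+\beta\bigl(\phi_\eta(v^{a,k(l)})-(-1)^le_1'v^{a,k(l)}\bigr)&\le1.\label{eq:inner}
\end{align}
\end{subequations}
Here $e_1'u$ is the first real coordinate of $u$. We call~\eqref{eq:outer} the inequalities \emph{of} $y_j$, and~\eqref{eq:inner} those \emph{of} $u_a$.

The expressions in parentheses are at least $-r\eta$. So for small $\eta$, the set $\Pi_\eta$ is a body on which all complex coordinates have modulus at most $2$, and $\Pi_\eta\to\Pi_0$ as $\eta\to0$. Since $\beta(12r+2)\le1/2$, we also have the following fact:
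\begin{equation}
\parbox{0.82\linewidth}{if all complex coordinates have modulus at most $2$, the inequalities of any coordinate of modulus less than $1/2$ hold strictly.}
\label{eq:slack}
\end{equation}

The idea behind~\eqref{eq:Pi} is that asymmetry makes a coordinate slide along the boundary of its polygon. This drives the folding function of another group, provided that the multipliers dominate the direct effect of $g$ on that group. Whatever $g$ is, either the $y_j$ together dominate $u$, or some $u_a$ dominates one of its groups $v^{a,k}$.

\begin{proposition}\label{prop:core}
For all sufficiently small $\eta>0$, the body $\Pi\eqdef\Pi_\eta$ is hard. Moreover, if $Y$ is its projection onto the coordinate $y_1$, then no arc of directions of length $2\pi/p$ is covered by fewer than $K$ normal cones of $Y$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

Fix such an $\eta$. The second assertion allows us to attach any round body to $\Pi$ without losing hardness.

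\begin{lemma}\label{lem:attach}
Let $B$ be round, and let $\varrho$ be an affine function that is positive on $B$. Then $Q=\{(x,\zeta):\ \zeta\in B,\ x\in\varrho(\zeta)\Pi\}$ is hard.
\end{lemma}
\begin{proof}
We use induction on $\dim B$, starting from Proposition~\ref{prop:core}. Let $T$ be as in the definition of roundness, and put $T_\epsilon(x,\zeta)=T\zeta+\epsilon y_1(x)$. By induction, $Q\cap\ker T_0$ is hard. For small $\epsilon>0$, the body $Q\cap\ker T_\epsilon$ is then hard by Lemma~\ref{lem:hard}($i$), and $R=T_\epsilon(Q)$ is nearly circular. By Lemma~\ref{lem:hard}($ii$), it remains to show that $R$ is hard.

Every point of $R$ has the form $T\zeta+\epsilon\varrho(\zeta)y$ with $y\in Y$. If it maximizes a linear function on $R$, then $y$ maximizes that function on $Y$, because $\varrho(\zeta)>0$. So every normal cone of $R$ lies in a normal cone of $Y$.

Consider the path of $(R,e^{\ii\theta},g)$ with $g\ne0$. It reaches the boundary at a point $s_0e^{-\ii\theta}g$, and $\nu(s)\ne0$ for $s>s_0$. The angle between $\nu(s)$ and $x(s)$ is less than $2\pi/p$, and the direction of $\nu(s)$ tends to that of $g$ as $s\to\infty$. Since $\theta\ge8\pi/p$, the direction of $\nu$ sweeps an arc of length at least $2\pi/p$. On each piece, $\nu$ stays in one normal cone of $R$. By Proposition~\ref{prop:core}, there are at least $K$ pieces.
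\end{proof}

\subsection{A hard simplex}
For a positive vector $\mu$ with $\one'\mu=1$, let
\[
H_\mu\eqdef\{x:\mu'x=0\},\qquad\Delta_\mu\eqdef\{x\in H_\mu:x\le\one\},
\]
and use the inner product $\ip x\xi=\sum_i\mu_ix_i\xi_i$. The vertices of the simplex $\Delta_\mu$ are $\one-e_i/\mu_i$. Hence, within $H_\mu$,
\begin{equation}
\Delta_\mu^\circ=-\Delta_\mu\subseteq(\min_i\mu_i)^{-1}\Delta_\mu.
\label{eq:selfpolar}
\end{equation}
A \emph{block} is a pair $(\mu,V)$, where $V$ is a subspace of $H_\mu$. Its \emph{section} is $\Delta_\mu\cap V$ and its \emph{cosection} is $\Delta_\mu\cap V^\perp$, with the complement taken in $H_\mu$. The \emph{dual block} $(\mu,V^\perp)$ interchanges the two; this is a form of Gale duality. We identify linearly isomorphic bodies.

\begin{proposition}\label{prop:simplex}
There is a hard simplex $\Delta_\mu$ with $m=O(pr^{17}\log(pr))$ facets.
\end{proposition}
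\begin{proof}
\emph{A block with section $\Pi$.}
Write $\phi_\eta$ as a maximum of $6r$ affine functions, by listing the entry $0$ of the maximum in~\eqref{eq:phi} $4r$ times. Their gradients sum to zero. Substituting each of them in~\eqref{eq:Pi} describes $\Pi$ by
\[
m_0=6r(N+r/2)L=O(pr^{17})
\]
inequalities $\bar a_i'x\le\bar b_i$ with $1\le\bar b_i\le2$. We have $\sum_i\bar a_i=0$, because $\sum_ln_l=0$, $\sum_l\psi_l=0$, and $\sum_{l:k(l)=k}(-1)^l=0$ for each $k$.

Append the inequality $0\le1$, with index $0$. Take weights $\mu^1$ proportional to $\bar b$, and let $V_1$ be the range of $x\mapsto(\bar a_i'x/\bar b_i)_i$. Then $(\mu^1,V_1)$ is a block with section $\Pi$. Let $G$ be its cosection.

The shift $l\mapsto l+SD$ permutes the $m_0$ inequalities in orbits of length $p$ and preserves their weights. Along an orbit, indexed by $h\in\zz_p$, each vector of $V_1$ is a combination of $1$, $\cos(2\pi h/p)$ and $\sin(2\pi h/p)$. Let $U$ consist of the vectors that vanish at index $0$ and are orthogonal to these three sequences on every orbit. Then $U\subseteq V_1^\perp$, and $G\cap U=\Delta_{\mu^1}\cap U$ is round by Lemma~\ref{lem:round}($ii$).

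The body $G/U$ has even dimension $3m_0/p-\dim\Pi=O(r^{17})$. By~\eqref{eq:selfpolar}, it satisfies the hypothesis of Lemma~\ref{lem:round}($iii$) with $\kappa=2m_0+1$. Thus $(G/U)\times R_p^\ell$ is round for some $\ell=O(r^{17}\log(pr))$. By Lemma~\ref{lem:round}($i$), so is $G\times R_p^\ell$.

\emph{A block with section $R_p$.}
Take uniform weights on $\zz_p$ and the subspace spanned by the cosine and sine sequences above. The section is $R_p$, and the cosection $E$ is round by Lemma~\ref{lem:round}($ii$). Consequently
\[
B\eqdef G\times R_p^\ell\times E^\ell
\]
is round.

\emph{Assembly.}
Take the block $(\mu^1,V_1)$, its dual, $\ell$ copies of the block with section $R_p$, and $\ell$ copies of the dual of that block. Add blocks having a single coordinate until the number of blocks is a prime $\bar p\ge p$, with $\bar p\le2\max\{p,2\ell+2\}$. Call the blocks $(\mu^j,V_j)$. Let $\mu$ be the concatenation of the vectors $\mu^j/\bar p$, and put $\Delta=\Delta_\mu$. The number of coordinates is as claimed.

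For $0\le\epsilon<1$, let $Z_\epsilon\subseteq H_\mu$ consist of the vectors
\[
\Bigl(\xi_1+\sigma_1\bigl((1-\epsilon)\one+\epsilon e_0/\mu^1_0\bigr),\ \xi_2+\sigma_2\one,\ \dots,\ \xi_{\bar p}+\sigma_{\bar p}\one\Bigr)
\]
with $\xi_j\in V_j$ and $\sum_j\sigma_j=0$. We show that $\Delta/Z_\epsilon$ and $\Delta\cap Z_\epsilon$ are hard for small $\epsilon>0$. Lemma~\ref{lem:hard}($ii$) then completes the proof.

We have $Z_0^\perp=\prod_jV_j^\perp$. So $\Delta\cap Z_0^\perp$ is the product of all cosections, namely $\Pi\times B$, which is hard by Lemma~\ref{lem:attach}. Hence $\Delta\cap Z_\epsilon^\perp$ is hard for small $\epsilon$. By~\eqref{eq:selfpolar},
\[
(\Delta/Z_\epsilon)^\circ=\Delta^\circ\cap Z_\epsilon^\perp=-(\Delta\cap Z_\epsilon^\perp),
\]
so $\Delta/Z_\epsilon$ is hard by Lemma~\ref{lem:hard}($iii$).

Next, let $B_\epsilon$ be the body in the variables $(\xi_2,\dots,\xi_{\bar p},\sigma)$ defined by
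\[
(1-\epsilon+\epsilon/\mu^1_0)\sigma_1\le1,\qquad\xi_j+\sigma_j\one\le\one\quad(j\ge2).
\]
The section of $B_0$ at $\sigma=0$ is $B$. Its projection onto $\sigma$ is $\{\sigma\le\one:\sum_j\sigma_j=0\}$, which is round by Lemma~\ref{lem:round}($ii$), applied to the cyclic shift. So $B_0$ is round, and so is $B_\epsilon$ for small $\epsilon$.

The remaining inequalities of $\Delta\cap Z_\epsilon$ say that the point $x$ corresponding to $\xi_1$ lies in $(1-(1-\epsilon)\sigma_1)\Pi$. For $\epsilon>0$, this scale factor is positive on $B_\epsilon$. Lemma~\ref{lem:attach} shows that $\Delta\cap Z_\epsilon$ is hard.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let $n\ge2$, $0<\theta\le1/2$ and $n\theta\ge\gamma^{-1}\log n$. Then there is a two-player LQ-GNEP satisfying Assumption~\ref{ass:strong}, with $n$ variables, $m\le n$ linearly independent shared inequalities, and
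\[
C=\begin{bmatrix}I&\Sigma\\-\Sigma'&I\end{bmatrix},\qquad\|\Sigma\|\le\tan\theta,
\]
such that, for every $d>0$ outside a single ray, the multiplier path of the cold start has at least
\begin{equation}
\exp\bigl(\gamma(n\theta/\log n)^{1/17}\bigr)
\label{eq:lower}
\end{equation}
breakpoints in $0<t<1$. On the exceptional ray, all $m$ constraints tie at the first breakpoint. In particular, gPAQ makes at least~\eqref{eq:lower} pivots for every tie-free $d>0$.
\end{theorem}
\begin{proof}
Let $r$ be the largest even integer not exceeding $\gamma_0(n\theta/\log n)^{1/17}$. Recall that $p=O(1/\theta)$. Choose the absolute constant $\gamma_0$ small, and then $\gamma$ small. Then $r$ is large, $p,r\le n$, the simplex $\Delta=\Delta_\mu$ of Proposition~\ref{prop:simplex} has $m\le n$ facets, and $K$ is at least~\eqref{eq:lower}.

Let $M_0$ be an admissible operator on $H_\mu$ that witnesses the hardness of $\Delta$. Let $T=I-\one\mu'$ be the orthogonal projector onto $H_\mu$, and define
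\[
M=\diag(\mu)(M_0T+\one\mu'),\qquad q=-M\one=-\mu.
\]
For the weighted inner product, $M_0T+\one\mu'$ is the orthogonal sum of $M_0$ and the identity on $\rr\one$. Hence $M\succ0$ and $\theta(M)\le\theta$ for the standard inner product.

Choose an invertible $A$ such that $C=A'M^{-1}A$ has symmetric part $I$. By the normal form of real skew-symmetric matrices, a further orthogonal change of coordinates gives $C$ the stated form, with $\|\Sigma\|=\tan\theta(C)\le\tan\theta$. With $b=0$ and $c=-A'\one$, the data of~\eqref{eq:lcp} are exactly $M$ and $q$. Adding $n-m$ uncoupled, unconstrained variables to the first player changes neither.

If $d$ is a multiple of $\mu$, then $z(s)$ is a multiple of $\one$ for all $s$, and all constraints become active together. Suppose now that $d$ is not such a multiple, so that $g=T\diag(\mu)^{-1}d\ne0$. Let $\bar s=\max_i\mu_i/d_i$; then $z(s)=0$ exactly for $s\ge\bar s$. For $0\le s<\bar s$, put
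\[
\alpha=\mu'z>0,\qquad x=\one-z/\alpha\in\Delta,\qquad\hat w=\diag(\mu)^{-1}w.
\]
For $\xi\in\Delta$, complementarity gives $\ip{\hat w}{\xi-x}=\ip{\hat w}{\xi-\one}\le0$. Therefore
\[
\frac s\alpha\,g-M_0x=\frac1\alpha T\hat w\in\mathcal N_\Delta(x),
\]
so $x$ is the point of the path of $(\Delta,M_0,g)$ at time $s/\alpha$.

This time depends continuously on $s$, starts at $0$, and tends to infinity as $s\to\bar s$. On each piece of $z$, the pair $(s/\alpha,x)$ moves along a line, being a projective image of $(s,z)$. Thus $z$ has at least as many pieces in $[0,\bar s]$ as that path has, namely at least $K$. Counting $\bar s$, it has at least $K$ breakpoints. They correspond to breakpoints of the multiplier $tz((1-t)/t)$, and Proposition~\ref{prop:generic} gives the last assertion.
\end{proof}

Choosing $A=I$ and $C=M^{-1}$ instead gives the same paths for an ordinary Nash game with $\theta(C)\le\theta$, in which each of $m$ players controls one scalar subject to one upper bound.

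\section{Merely monotone case}
\label{sec:merely}
When only $C_s\succeq0$ holds, the method of~\cite[Sec.~6]{BT26} applies gPAQ to proximal subproblems with matrix $C+\rho I$, the first of which is cold-started. Our results determine, up to polylogarithmic factors, how large $\rho$ must be to guarantee that a short cold-start path exists.

\begin{corollary}
Let $C_s\succeq0$ and let the constraints be feasible. If $\rho>0$ and $\rho\ge n\|C_a\|$, every proximal subproblem has a tie-free cold start with at most $n$ pivots. Conversely, for large $n$ there are a solvable monotone game and a value $\rho\ge n\|C_a\|/(2(\log n)^{19})$ for which every tie-free cold start of the first subproblem takes at least $\exp(\gamma(\log n)^{18/17})$ pivots.
\end{corollary}
\begin{proof}
In the first case, $\theta(C+\rho I)\le\|C_a\|/\rho\le1/n$, so Theorem~\ref{thm:upper} applies. For the converse, take $\theta=(\log n)^{19}/n$ in Theorem~\ref{thm:lower} and subtract $I$ from $C$. The resulting game is monotone, has $\|C_a\|\le2\theta$, and is solved by $x=0$, $\lambda=\one$. Its proximal subproblem with $\rho=1$ and center $0$ is the game of Theorem~\ref{thm:lower}.
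\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Finite termination of the parametric active-set method carries over from QPs to strongly monotone games, but the existence of a short path does not. For feasible games, some tie-free cold start has polynomial length when $\theta=O((\log n)/n)$, whereas all of them can be superpolynomially long at $\theta=(\log n)^{19}/n$.

The vector in Theorem~\ref{thm:upper} is built from the solution, so that theorem does not give a polynomial algorithm. The constraints in Theorem~\ref{thm:lower} come from limiting arguments, and we do not bound their condition number or encoding length. That theorem is asymptotic, with large constants, and does not cover general warm starts. The exponent $1/17$ has not been optimized, and the correct power of $n\theta$, between $1/17$ and $1$, remains open.

\appendix
\section{Appendix}
We use two elementary facts about limits.

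First, if $Q_i\to Q$ and $g_i\to g$, the paths of $(Q_i,M,g_i)$ converge pointwise to the path of $(Q,M,g)$. Indeed, for fixed $s$ they are bounded, and every cluster point solves the limiting variational inequality.

Second, if functions on $[0,\infty)$ with fewer than $K$ pieces converge pointwise to a continuous function, that function has fewer than $K$ pieces. To see this, pass to a subsequence along which the breakpoints converge in $[0,\infty]$. The limit function is affine between consecutive limits.

\subsection{Proof of Lemma~\ref{lem:hard}}
\label{app:hard}
($i$) Use the same $M$ as for $Q$. If the claim fails, there are unit vectors $g_i$, convergent along a subsequence, whose paths in $Q_i$ have fewer than $K$ pieces. The two facts above contradict the hardness of $Q$.

\medskip\noindent
($ii$) Write $x=(u,y)\in V\times V^\perp$. Let $M_1$ and $M_2$ witness the hardness of $Q\cap V$ and $Q/V$, and take the admissible operator $M=\diag(M_1,\Lambda^3M_2)$. Suppose that, along a sequence $\Lambda\to\infty$, there are vectors $g=(g_1,g_2)\ne0$ whose paths have fewer than $K$ pieces. For all $(\tilde u,\tilde y)\in Q$,
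\begin{equation}
\ip{M_1u-sg_1}{\tilde u-u}+\ip{\Lambda^3M_2y-sg_2}{\tilde y-y}\ge0.
\label{eq:split}
\end{equation}
After passing to a subsequence, one of the following cases holds throughout.

\emph{Case 1: $|g_2|\le\Lambda|g_1|$.} Scale $g$ so that $|g_1|=1$, and assume $g_1\to\bar g$. Fix $s$ and take $\tilde y=0$ and $\tilde u\in Q\cap V$. With $a>0$ the smallest eigenvalue of $(M_2)_s$, we obtain
\[
\ip{M_1u-sg_1}{\tilde u-u}\ge a\Lambda^3|y|^2-s\Lambda|y|\ge-\frac{s^2}{4a\Lambda}.
\]
The left side is bounded, so $y\to0$. It follows that $u(s)$ converges to the path of $(Q\cap V,M_1,\bar g)$.

\emph{Case 2: $|g_2|>\Lambda|g_1|$.} Scale $g$ so that $|g_2|=\Lambda^3$, and assume $g_2/\Lambda^3\to\bar g$. Then $|g_1|<\Lambda^2$. Dividing~\eqref{eq:split} by $\Lambda^3$ shows that $y(s)$ converges to the path of $(Q/V,M_2,\bar g)$.

In both cases $|\bar g|=1$ and the limiting path has fewer than $K$ pieces, a contradiction.

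\medskip\noindent
($iii$) and ($iv$) Let $g\ne0$, and let $s_0$ be the time at which $sM^{-1}g$ leaves $Q$. Then $[0,s_0]$ is the first piece of the path, and $\lambda=0$ on it. For $s>s_0$ we have $\lambda=\max_{\tilde x\in Q}\ip\nu{\tilde x}>0$. Hence $\nu/\lambda\in Q^\circ$, and
\[
\frac s\lambda M^{-1}g-M^{-1}\frac\nu\lambda=\frac x\lambda\in\mathcal N_{Q^\circ}(\nu/\lambda)\setminus\{0\}.
\]
So the path $\xi$ of $(Q^\circ,M^{-1},M^{-1}g)$ satisfies $\xi(s/\lambda)=\nu/\lambda$. The time $s/\lambda$ lies beyond the first piece $[0,\sigma_0]$ of $\xi$, and the counterpart of $\lambda$ at that time is $\ip{x/\lambda}{\nu/\lambda}=1/\lambda$.

Applying the same construction to $\xi$ therefore recovers $s$. By symmetry, $s\mapsto s/\lambda(s)$ is a continuous bijection from $(s_0,\infty)$ to $(\sigma_0,\infty)$. It tends to infinity as $s\downarrow s_0$, so it is decreasing. This proves~($iv$).

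On a piece with interior point $\bar s$, the function $\lambda(s)=\ip{\nu(s)}{x(\bar s)}$ is affine. So, on each piece after the first, $(s/\lambda,\nu/\lambda)$ moves along a line. Thus $\xi$ has no more pieces than $x$, and by symmetry the two numbers are equal. Since $M^{-1}$ is admissible, ($iii$) follows.\qed

\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}
($i$) Being nearly circular is an open condition, so stability under perturbation follows by induction on the dimension.

For the other statement, use induction on $\dim(Q/V)$; dimension zero is trivial. Compose the projection onto $V^\perp$ with the map witnessing the roundness of $Q/V$, and call the result $T$. Then $T(Q)$ is nearly circular. The body $Q\cap\ker T$ has the round section $Q\cap V$ and the round projection $(Q/V)\cap\ker T$, so it is round by induction.

\medskip\noindent
($ii$) Let $\bar p\ge p$ be the order of the map. The space is an orthogonal sum of invariant planes, on each of which the map is a rotation of order $\bar p$. The projection of the body onto one such plane contains the regular $\bar p$-gon generated by a point of largest modulus. Its ratio of moduli is therefore at least $\cos(\pi/\bar p)>\cos(2\pi/p)$. The section by the orthogonal complement of the plane is again invariant, and we conclude by induction.

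\medskip\noindent
($iii$) The inclusion $-B\subseteq\kappa B$ passes to sections and projections. By ($i$), it suffices to treat $\dim B=2$.

We have $B\subseteq\kappa(B\cap-B)$. By John's theorem, a centrally symmetric planar body lies between a centered ellipse and $\sqrt2$ times that ellipse. After a linear change of coordinates, $B$ therefore contains the unit disc and lies in the disc of radius $2\kappa$.

Put $\alpha_1=1/2$ and $\alpha_j=\frac12\sum_{i<j}\alpha_i$ for $j\ge2$. Choose $\ell=O(\log(\kappa p))$ such that $\alpha\eqdef\sum_{j\le\ell}\alpha_j\ge\kappa p^2$. The map $(\zeta,y)\mapsto\zeta+\sum_j\alpha_jy_j$ sends $B\times R_p^\ell$ onto $B+\alpha R_p$. On the boundary of this polygon, the moduli lie between $\alpha$ and $\alpha\sec(\pi/p)+2\kappa$. Since $\sec(2\pi/p)-\sec(\pi/p)\ge3\pi^2/(2p^2)$, the polygon is nearly circular.

The section by the kernel of this map is isomorphic to $X_\ell$, where
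\[
X_j=\Bigl\{y\in R_p^j:\ -\sum_{i\le j}\alpha_iy_i\in B\Bigr\}.
\]
The projection of $X_j$ onto $y_j$ is all of $R_p$. For $j=1$ this holds because $|\alpha_1y_1|\le1$. For $j>1$, take $y_i=-y_j/2$ for all $i<j$, which makes the sum zero. The section of $X_j$ at $y_j=0$ is $X_{j-1}$. As $R_p$ is nearly circular, every $X_j$ is round.\qed

\subsection{Proof of Lemma~\ref{lem:fold}}
\label{app:fold}
For $f\in\mathcal B$, define
\[
\xi_1=f_1,\qquad\xi_j=\tfrac32|\xi_{j-1}|-1+f_j\quad(2\le j\le r).
\]
By induction, $|\xi_j|\le3/2$. Choose signs $\sigma_j\in\{\pm1\}$ with $\sigma_j\xi_j=|\xi_j|$. With $e_{r+1}=0$, we have
\begin{equation}
f=\sum_{j=2}^re_j+\sum_{j=1}^r|\xi_j|\bigl(\sigma_je_j-\tfrac32e_{j+1}\bigr).
\label{eq:comb}
\end{equation}
This expresses $f$ as a convex combination of gradients of the affine functions in~\eqref{eq:phi}. The function indexed by $(j,\sigma_j)$ has weight $|\xi_j|/(2r)$. The one given by the entry $0$ has the remaining weight, which is at least $1/4$.

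\medskip\noindent
($i$) Define $v$ backwards by $v_j=\sigma_j(\eta3^{-j}+\frac32v_{j+1})$. By induction, $|v_j|\le2\eta3^{-j}$ and $\sigma_jv_j\ge0$. So the maximum in~\eqref{eq:phi} is zero at $v$, and all functions used in~\eqref{eq:comb} are active there. Hence $f\in\partial\phi_\eta(v)$.

\medskip\noindent
($ii$) By ($i$), the convex combination of affine functions given by~\eqref{eq:comb} is the supporting function of $\phi_\eta$ with slope $f$. So at every $v$ with $f\in\partial\phi_\eta(v)$, all functions of positive weight are active.

Activity of the entry $0$ gives $|v_j|\le\eta3^{-j}+\frac32v_{j+1}$ for all $j$. As $\eta>0$, backward induction yields $|v_j|<2\eta3^{-j}$ and $\eta3^{-j}+\frac32v_{j+1}>0$. If $\xi_j\ne0$, activity of $(j,\sigma_j)$ now implies that $\xi_j$ has the sign of $v_j$.

The same holds for the sequence $\tilde\xi$ of $\tilde f$. Thus $\xi_j\tilde\xi_j\ge0$ for all $j$, and
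\[
|\xi_{j-1}-\tilde\xi_{j-1}|\le\tfrac23\bigl(|\xi_j-\tilde\xi_j|+|f_j-\tilde f_j|\bigr).
\]
Iterating this inequality and using $|\xi_r-\tilde\xi_r|\le3$ proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:core}}
\label{app:core}

\paragraph*{Step 1: paths in the regular polygon.}
For $g\in\cc$, let $x_g$, $\nu_g$ and $\lambda_g$ refer to the path of $(R_L,e^{\ii\theta},g)$. At most two adjacent edges are active at a time. So their multipliers $w_l\ge0$ in $\nu_g=\sum_lw_ln_l$ are unique and continuous in $s$, and $\lambda_g=\sum_lw_l$. We claim the following.
\begin{itemize}
\item[($a$)] $s|g|-2\le\lambda_g(s)\le(1+\delta)s|g|$.
\item[($b$)] If $|g|=1$, then on $[S,2S]$ the direction of $\nu_g$ sweeps an arc containing $D+2$ consecutive normals $n_l$.
\item[($c$)] Given $N$ numbers $g$ of modulus at most $1$, there is an $s\in[S,2S]$ at which none of their paths has $w_l>0$ with $D\mid l$.
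\end{itemize}

Claim ($a$) follows from $|\nu_g|\le\lambda_g\le s\ip g{x_g}$ and $|x_g|\le\sec(\delta/2)\le1+\delta$.

Suppose that $\nu_g\ne0$. Then $s|g|\ge1$. The complex number $\zeta=x_g\bar\nu_g/|\nu_g|$ has real part at least $1$ and modulus at most $\sec(\delta/2)$, so $|\zeta-1|\le\tan(\delta/2)\le\delta$. Moreover,
\[
sg\,\bar\nu_g/|\nu_g|=|\nu_g|+e^{\ii\theta}\zeta.
\]
This number has positive real part, and its imaginary part is within $\delta$ of $\sin\theta$. Since $\arcsin$ is $2$-Lipschitz on $[-4/5,4/5]$, we obtain, modulo $2\pi$,
\begin{equation}
|\arg\nu_g(s)-\alpha_g(s)|\le2\delta,\qquad\alpha_g(s)\eqdef\arg g-\arcsin\frac{\sin\theta}{s|g|}.
\label{eq:phase}
\end{equation}
The choice of $p$ gives $\sin\theta/(2S)\ge2D\delta$. For $|g|=1$, the function $\alpha_g$ therefore increases by at least $2D\delta$ on $[S,2S]$, which proves~($b$).

For ($c$), use the variable $\sigma=1/s$, which ranges over an interval of length $1/(2S)$. A positive multiplier requires $\sigma\le|g|$. In that range, $\alpha_g$ is monotone in $\sigma$, with speed between $a=\sin\theta/|g|$ and $2a$. If $w_l>0$ and $D\mid l$, then by~\eqref{eq:phase} $\alpha_g$ is within $3\delta$ of a multiple of $D\delta$. The number of such neighborhoods that it meets is at most
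\[
\frac a{SD\delta}+2\le\frac{3a}{2SD\delta},
\]
and each accounts for a length of at most $6\delta/a$ in $\sigma$. So each path excludes at most a fraction $18/D$ of the interval. Since $18N/D<1$, claim~($c$) follows.

\paragraph*{Step 2: paths in $\Pi_0$.}
Let $M$ multiply $u$ by $e^{\ii\theta}$ and each $y_j$ by $\Lambda e^{\ii\theta}$. The constant $\Lambda$ is large and depends only on $r$ and $\theta$. This operator is admissible. We denote components of $g$ by the corresponding variables, and we use the Karush--Kuhn--Tucker conditions of~\eqref{eq:path} with one multiplier for each convex inequality in~\eqref{eq:Pi}.

For a group $v$, let $W$ be the sum of the multipliers of the inequalities containing $\phi_\eta(v)$. If $W>0$, let $\chi\in[-1,1]$ be the average of their coefficients $\psi_l$ or $(-1)^l$, weighted by the multipliers, and put
\[
\omega\eqdef\frac{s\|g_v\|_\infty}{\beta W}.
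\]
If the inequalities of the coordinates of $v$ hold strictly, stationarity in $v$ reads
\begin{equation}
f\eqdef\chi e_1+\frac{sg_v-(Mx)_v}{\beta W}\in\partial\phi_\eta(v).
\label{eq:stat}
\end{equation}
When $\eta=0$, $v=0$ and $\omega\le1/6$, the vector $f$ lies in the interior of $\mathcal B$, so~\eqref{eq:stat} holds by Lemma~\ref{lem:fold}($i$).

Let $\eta=0$ and $g\ne0$. After scaling $g$, we shall find a group $v$ and an interval $[s_1,s_2]\subseteq[S,2S]$ on which $v(s)=0$, $W>0$, $\omega$ is monotone and at most $1/6$, and
\begin{equation}
|\chi(s_2)-\chi(s_1)|-3|\omega(s_2)-\omega(s_1)|\ge\frac1{4N}.
\label{eq:margin}
\end{equation}

\emph{Case 1: $\sum_j|g_{y_j}|\ge P\max_a|g_{u_a}|$.}
Scale $g$ so that the numbers $\hat g_j=g_{y_j}/\Lambda$ have largest modulus $1$. Put $h=\sum_j|\hat g_j|\in[1,N]$ and choose $v=u$. For $s\in[S,2S]$, consider the point
\[
u=0,\qquad y_j=x_{\hat g_j}(s).
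\]
Give~\eqref{eq:outer} the polygon multipliers times $\Lambda$, and give~\eqref{eq:inner} zero multipliers. The inequalities~\eqref{eq:inner} hold strictly by~\eqref{eq:slack}, and stationarity holds in every $y_j$. By ($a$),
\[
\Bigl|\frac W{\Lambda sh}-1\Bigr|\le\frac1{4N}.
\]
Since $\|g_u\|_\infty\le\Lambda h/P$ and $\beta P=12$, it follows that $\omega\le1/6$ and that $\omega$ varies by at most $1/(12N)$. Thus~\eqref{eq:stat} holds, and our point is the path. By Lemma~\ref{lem:hard}($iv$), $\omega$ is monotone.

The number $\chi+1/D$ is the fraction of $W$ carried by the indices $l$ divisible by $D$. By ($c$), it is zero at some time in $[S,2S]$. By ($b$), applied to a $\hat g_j$ of modulus $1$, at some other time it is at least
\[
\frac{s-2}{(1+\delta)sN}\ge\frac1{2N}.
\]
These two times give~\eqref{eq:margin}.

\emph{Case 2: $\sum_j|g_{y_j}|<P\max_a|g_{u_a}|$.}
Scale $g$ so that the maximum is $1$, and let $a$ attain it. One of the $P^2$ groups $v=v^{a,k}$ satisfies $\|g_v\|_\infty\le1/P$.

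Omit~\eqref{eq:outer} for the moment, and let $s\le2S$. The coordinates of $u$ still have modulus at most $2$. Testing the variational inequality of this relaxed problem with $0$ gives
\[
\Lambda\cos\theta\,|y|^2\le s\ip gx\le2S(r+P|y|).
\]
For large $\Lambda$, this forces $|y|<1/2$. By~\eqref{eq:slack}, the omitted inequalities hold strictly, so the solution of the relaxed problem is the path. The relaxed problem splits into one problem for each coordinate of $u$, together with its $P^2$ groups.

By ($b$), there are an even $l$ with $k(l)=k$ and an interval $[s_1,s_2]\subseteq[S,2S]$ with the following property: the direction of $\nu_{g_{u_a}}$ passes from one of $n_l,n_{l+1}$ to the other, and lies strictly between them at interior times. On this interval, $x_{g_{u_a}}$ is the vertex common to these two edges. For the problem with index $a$, consider the point
\[
u_a=x_{g_{u_a}}(s),\qquad v=0,\qquad v^{a,\tilde k}=s\Lambda^{-1}e^{-\ii\theta}g_{v^{a,\tilde k}}\quad(\tilde k\ne k),
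\]
with the two polygon multipliers on the inequalities $l$ and $l+1$. For large $\Lambda$, uniformly in $g$, all other inequalities of $u_a$ hold strictly. By ($a$), $W\ge s/2$, so $\omega\le2/(\beta P)=1/6$. All optimality conditions therefore hold.

Again $\omega$ is monotone. The function $\chi$ passes from $\pm1$ to $\mp1$, so~\eqref{eq:margin} holds.

\paragraph*{Step 3: hardness for small $\eta>0$.}
Suppose that there are $\eta_i\downarrow0$ and unit vectors $g^i$ such that the paths $x^i$ of $(\Pi_{\eta_i},M,g^i)$ have fewer than $K$ pieces. Along a subsequence, $g^i\to g\ne0$. Scale all these vectors by the factor that Step~2 uses for $g$, and take $v$ and $[s_1,s_2]$ from that step.

Fix $s\in[s_1,s_2]$. Then $x^i(s)$ converges to the path in $\Pi_0$, and the inequalities that are strict in the limit are eventually strict. In Case~1, the multipliers of the inequalities containing $\phi_{\eta_i}(v)$ are then determined by stationarity in the coordinates $y_j$. In Case~2, they are determined by stationarity in $u_a$. Each of these equations involves at most two fixed adjacent normals. Hence the multipliers converge to those of Step~2. By~\eqref{eq:stat}, we obtain subgradients
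\[
f^i(s)\in\partial\phi_{\eta_i}(v^i(s)),\qquad f^i(s)\to\chi(s)e_1+\frac{sg_v}{\beta W(s)}\in\operatorname{int}\mathcal B.
\]

Pass to a subsequence along which the breakpoints of $x^i$ converge in $[0,\infty]$. Their limits divide $[s_1,s_2]$ into fewer than $K$ intervals. Let $s$ and $\tilde s$ be interior points of one of them. For large $i$, they are interior to the same piece of $x^i$, so the same linear inequalities are active at both times. Some inequality containing $\phi_{\eta_i}(v)$ is active, because $W(s)>0$. So the same affine functions of~\eqref{eq:phi} are active at $v^i(s)$ and $v^i(\tilde s)$, and the two subdifferentials coincide. Lemma~\ref{lem:fold}($ii$) gives, in the limit,
\[
|\chi(s)-\chi(\tilde s)|\le\tau+3|\omega(s)-\omega(\tilde s)|.
\]
By continuity, this also holds at the endpoints of the interval. Summing over the intervals and using the monotonicity of $\omega$, we find that the left side of~\eqref{eq:margin} is less than $K\tau\le1/(4N)$. This contradiction shows that $\Pi_\eta$ is hard for all small $\eta>0$.

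\paragraph*{Step 4: the polygon $Y$.}
An arc of length $2\pi/p=SD\delta$ contains the arc from $n_l$ to $n_{l+1}$ for some $l$ divisible by $D$. For $0\le\sigma\le1$, put
\[
n(\sigma)=\sigma n_l+(1-\sigma)n_{l+1},\qquad f(\sigma)=(\sigma-1/D)e_1\in\mathcal B.
\]
Combining the inequalities $l$ and $l+1$ of $y_1$ gives, on $\Pi_\eta$,
\[
\ip{n(\sigma)}{y_1}\le1-\beta\bigl(\phi_\eta(u)-f(\sigma)'u\bigr).
\]
The right side is maximal over $u\in\rr^r$ exactly when $f(\sigma)\in\partial\phi_\eta(u)$.

The left side attains this maximal value on $\Pi_\eta$. To see this, take such a $u$ with $\|u\|_\infty\le\eta$, choose $y_1$ so that both inequalities are tight, and set the other $y_j$ to zero. As $\eta\to0$, the point $y_1$ tends to a vertex of $R_L$, uniformly in $\sigma$. So its other inequalities hold for small $\eta$, and all remaining inequalities hold by~\eqref{eq:slack}.

Consequently, every maximizer of $\ip{n(\sigma)}{y_1}$ on $\Pi_\eta$ satisfies $f(\sigma)\in\partial\phi_\eta(u)$. If $n(\sigma)$ and $n(\tilde\sigma)$ lie in the same normal cone of $Y$, they have a common maximizer, and Lemma~\ref{lem:fold}($ii$) gives $|\sigma-\tilde\sigma|\le\tau$. At least $1/\tau\ge K$ normal cones are therefore needed to cover the arc.\qed

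\begin{thebibliography}{99}
\bibitem{ACP16} I. Adler, R.W. Cottle, and J.-S. Pang. Some LCPs solvable in strongly polynomial time with Lemke's algorithm. \emph{Mathematical Programming}, 160:477--493, 2016.

\bibitem{Asp70} E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9. AMS, 1970.

\bibitem{BT26} A. Bemporad and T. Tatarenko. A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems. arXiv:2611.18351, 2026.

\bibitem{BN01} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{Bes96} M.J. Best. An algorithm for the solution of the parametric quadratic programming problem. In \emph{Applied Mathematics and Parallel Computing}, pages 57--76. Physica-Verlag, 1996.

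\bibitem{Bla24} A.E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

\bibitem{BX26} A.E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.

\bibitem{CS83} V. Chv\'atal and E. Szemer\'edi. Short cycles in directed graphs. \emph{Journal of Combinatorial Theory, Series B}, 35(3):323--327, 1983.

\bibitem{FP03} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Fat79} Y. Fathi. Computational complexity of LCPs associated with positive definite symmetric matrices. \emph{Mathematical Programming}, 17:335--344, 1979.

\bibitem{FKPBD14} H.J. Ferreau, C. Kirches, A. Potschka, H.G. Bock, and M. Diehl. qpOASES: a parametric active-set algorithm for quadratic programming. \emph{Mathematical Programming Computation}, 6(4):327--363, 2014.

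\bibitem{GJM12} B. G\"artner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. \emph{Journal of Computational Geometry}, 3(1):168--195, 2012.

\bibitem{KM72} V. Klee and G.J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{Lem65} C.E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Science}, 11(7):681--689, 1965.

\bibitem{Mur78} K.G. Murty. Computational complexity of complementary pivot methods. \emph{Mathematical Programming Study}, 7:61--73, 1978.
\end{thebibliography}

\end{document}
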